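# Identification of Reversible and Symmetry-Free Diffusions from One Generic Time Lag in a Region of Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data on a stochastic differential equation (SDE) are usually confined to a bounded region and sampled at a fixed interval $T$. A path can leave the region and return between two snapshots, so the recorded transitions depend on the unknown dynamics outside. We ask what the transition density at the single lag $T$ determines when both of its arguments are restricted to the region. We treat smooth elliptic SDEs in any dimension whose drift is reversible up to a term that is bounded relative to the noise. For every such system, every region, and every $T$ outside a discrete set, we prove that any such system with the same restricted density has a generator that commutes with the true one in the region. If both systems are reversible, their coefficients agree in the region and their generators on the whole state spaces are unitarily equivalent. In this case, one lag in an arbitrarily small region determines the entire Koopman spectrum. Without reversibility, the coefficients in the region are determined whenever the true generator has no nontrivial symmetry of order at most two there. We also give estimators that are consistent at a fixed non-exceptional lag.

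## I. INTRODUCTION

The Koopman generator of an SDE carries its drift and diffusion matrix, and its spectrum gives the rates at which the system relaxes and oscillates. In an experiment, the generator has to be learned under two constraints. The sampling interval cannot be made arbitrarily small, and states can be recorded only in some region of interest $\mathcal X$.

Extended dynamic mode decomposition [2] approximates the Koopman operator at the sampling interval, and generators are then obtained from difference quotients [3] or logarithms [4]. Zhou, Meng and Liu [1] use the Yosida approximation instead. They point out that paths leaving $\mathcal X$ are an essential difficulty for stochastic systems, and they stop each path at its exit time. Their theory concerns the continuously stopped process, which does not depend on the dynamics outside $\mathcal X$. Their algorithm, however, sees only snapshots, and their experiments compare its output with the spectrum of the system on the whole space. This raises two questions. Do snapshots in $\mathcal X$ determine the coefficients in $\mathcal X$, despite the unseen excursions? Can they determine the spectrum of the whole system?

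The exact identification results closest to these questions relax one of the two constraints. At a fixed lag, Hansen and Scheinkman [5] identify a reversible generator as the logarithm of the transition operator. Gobet, Hoffmann and Reiß [6] and Nickl [7] develop the statistical theory for reflected diffusions. These works observe the whole state space. With data on a small open set, the heat equation determines a Riemannian manifold [8], even from a single source [9], [10]. These works observe a continuum of times. Under both constraints neither method applies, because the restricted operators do not form a semigroup and no time derivative is available.

This paper imposes both constraints. We consider smooth elliptic systems that are reversible up to a bounded drift, and sampling intervals outside a discrete set that depends only on the true system and the region. Among reversible systems, we answer both questions affirmatively. The coefficients need not be analytic or known anywhere, and the state space may be unbounded and unknown. For nonreversible systems, we show that the only obstruction to identification in $\mathcal X$ is a differential operator that commutes with the generator.

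The proof starts from the commutation identity of [5], restricted to $\mathcal X$. The difficulty is that excursions contribute terms as small as $e^{-c/T}$. No short-time expansion detects them, yet they might cancel an equally small change of the coefficients. We show that such a cancellation forces the contribution of the excursions to concentrate near the diagonal. A determinant argument and the Phragmén–Lindelöf principle then show that this cannot happen at all short lags.

Section II sets up the problem and states the main theorem, which is proved in Section III. Section IV gives estimators and Section V gives examples. Two auxiliary results are proved in the Appendix.

**Notation:** $B_r$ is the open ball of radius $r$ about the origin, and $\|\cdot\|_Z$ is the supremum norm on $Z$. Differential operators have smooth real coefficients. For such an operator $D$, we write $D^*$ for its formal adjoint with respect to Lebesgue measure, $D_x$ for its action in the variable $x$, and $\|D\|_{C^j}$ for the largest $C^j$ norm of its coefficients. The pseudoinverse of a matrix $P$ is $P^\dagger$. Positive constants $c,C$ may change from line to line. A subset of $(0,\infty)$ is *discrete* if it has no accumulation point in $(0,\infty)$.

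## II. PRELIMINARY AND PROBLEM FORMULATION

### A. Stochastic Koopman Operator Framework

Let $\mathcal M\subseteq\mathbb R^d$ be open and connected. Consider

$$dX(t)=f(X(t))\,dt+b(X(t))\,dW(t),\tag{1}$$

where $f,b$ are smooth and $a=\frac12bb^\top$ is positive definite at each point. The solution is killed if it leaves every compact subset of $\mathcal M$. Its generator and Koopman operators are

$$\mathcal L=\sum_{i,j}a_{ij}\partial_i\partial_j+f\cdot\nabla,\qquad \mathcal K_th(x)=\int_{\mathcal M}p_t(x,y)h(y)\,dy.$$

The density $p_t$ is smooth and positive, and it satisfies

$$\partial_tp_t=\mathcal L_xp_t=\mathcal L^*_yp_t.\tag{2}$$

**Definition II.1 (Admissible systems).** The system is *admissible* if there are a smooth $\rho>0$ and a constant $C_0$ such that

$$\mathcal Lh=\rho^{-1}\nabla\cdot(\rho a\nabla h)+g\cdot\nabla h,\qquad g^\top a^{-1}g\le C_0^2.$$

It is *reversible* if one can take $g=0$. $\square$

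Reversible systems are admissible whatever the growth of their coefficients, and $\rho$ need not be integrable. Uniformly elliptic systems with bounded $f$ and $\nabla a$ are admissible. So is any smooth elliptic SDE that is killed at the boundary of a relatively compact domain, however large.

We regard $\mathcal L$ as the operator on $L^2(\rho)$ obtained by closing its quadratic form on $C_c^\infty(\mathcal M)$. This operator generates $\mathcal K_t$, and its spectrum is what we call the Koopman spectrum. The following standard facts are proved in Appendix A.

**Proposition II.2.** *Let $\mathcal L$ be admissible, and let $x,y,x_0$ range over a closed ball in $\mathcal M$.*

*(a) Each derivative $\partial^\gamma_{x,y}p_{1/\beta}$ is holomorphic in $\operatorname{Re}\beta>0$. For $\operatorname{Re}\beta\ge1$ it is bounded by $C|\beta|^N$, where $C,N$ depend on $\gamma$.*

*(b) For $0<t\le1$, we have $|\partial^\gamma_{x,y}p_t(x,y)|\le C_\gamma t^{-(d+|\gamma|)/2}e^{-c_\gamma|x-y|^2/t}$.*

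*(c) Let $G^{x_0}_s$ be the Gaussian heat kernel of $\sum a_{ij}(x_0)\partial_i\partial_j$. For each $s>0$, as $\eta\downarrow0$,*

$$\eta^dp_{\eta^2s}(x_0+\eta\xi,x_0+\eta\zeta)\to G_s^{x_0}(\xi-\zeta)$$

*in $C^\infty_{\rm loc}(\mathbb R^{2d})$, uniformly in $x_0$.*

*(d) Let $u$ be an element of $L^2(\rho)$ or a distribution supported at a point. If $\mathcal K_Tu$ vanishes on a nonempty open set for some $T>0$, then $u=0$. The adjoint semigroup has the same property.*

By (d), for any $k$, any $y\in\mathcal M$ and any nonempty open $U\subseteq\mathcal M$,

$$\text{the vectors }\big(\partial_y^\gamma p_T(x,y)\big)_{|\gamma|\le k},\ x\in U,\text{ span the space of }k\text{-jets at }y.\tag{3}$$

### B. Problem Formulation

Fix a bounded domain $\mathcal X\subseteq\mathcal M$ and a sampling interval $T>0$. A path starts at $x\in\mathcal X$, and $X(T)$ is recorded only if it lies in $\mathcal X$. The law of these data is the restriction of $p_T$ to $\mathcal X\times\mathcal X$. It includes the paths that left $\mathcal X$ and returned before time $T$.

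**Definition II.3 (Symmetries).** A *symmetry* of $\mathcal L$ on an open set $U$ is a differential operator $S$ on $U$ of order at most two with $S1=0$ and $[\mathcal L,S]=0$. $\square$

**Theorem II.4.** *For every admissible $\mathcal L$ and every $\mathcal X$, there is a discrete set $\mathcal R=\mathcal R(\mathcal L,\mathcal X)$ with the following property. Let $T\notin\mathcal R$, and let $\widetilde{\mathcal L}$ be any admissible generator, on any state space $\widetilde{\mathcal M}\supseteq\mathcal X$, such that*

$$\widetilde p_T=p_T\quad\text{on }\mathcal X\times\mathcal X.\tag{4}$$

*Then $\widetilde{\mathcal L}$ is a symmetry of $\mathcal L$ on $\mathcal X$. Suppose also that one of the following holds:*

- *(R) both systems are reversible;*
- *(S) the only symmetries of $\mathcal L$ on $\mathcal X$ are its constant multiples;*
- *(N) $\widetilde a=a$ on $\mathcal X$, and $\mathcal L$ has no nonzero first-order symmetry on $\mathcal X$.*

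*Then:*

1. *$\widetilde f=f$ and $\widetilde a=a$ on $\mathcal X$, and $\widetilde p_t=p_t$ on $\mathcal X\times\mathcal X$ for all $t>0$.*
2. *Under (R), $\mathcal L$ on $L^2(\mathcal M,\rho)$ and $\widetilde{\mathcal L}$ on $L^2(\widetilde{\mathcal M},\widetilde\rho)$ are unitarily equivalent.*
3. *If both generators have compact resolvent, they have the same eigenvalues and algebraic multiplicities, and their generalized eigenspaces have the same restrictions to $\mathcal X$.*

**Remark II.5.** The principal symbol of a symmetry is a quadratic or linear first integral of the geodesic flow of the metric $a^{-1}$. For $d\ge2$, a generic metric has no such integrals except multiples of the energy [11]. For those diffusion matrices, (S) holds with every drift. $\square$

## III. IDENTIFICATION OF STOCHASTIC SYSTEM GENERATORS

### A. Preliminaries on Commuting Operators

For a differential operator $D$ on an open set $U\subseteq\mathcal M$, put

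$$\Phi_t(D):=(D_x-D_y^*)\,p_t\quad\text{on }U\times U.$$

This is the kernel of $D\mathcal K_t-\mathcal K_tD$ on $U$. Let $\mathcal C_k(T,U)$ be the space of operators $D$ on $U$ of order at most $k$ with $D1=0$ and $\Phi_T(D)=0$. By (2) for the second system, condition (4) implies $\widetilde{\mathcal L}\in\mathcal C_2(T,\mathcal X)$. The first assertion of Theorem II.4 therefore follows from the next theorem.

**Theorem III.1.** *Let $\mathcal L$ be admissible. The set $\mathcal R$ of all $T>0$ for which some element of $\mathcal C_2(T,\mathcal X)$ does not commute with $\mathcal L$ is discrete.*

Restricted kernels can have large commutants. For example, $\sin(x-y)/(x-y)$ commutes in the above sense with the prolate operator $\partial q\partial+q$ of Slepian and Pollak [12] for every quadratic polynomial $q$. These operators do not commute with each other. Our proof uses the time dependence of $p_t$ in an essential way.

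**Proposition III.2.** *Let $D$ be a differential operator on $U$.*

1. *If $D\in\mathcal C_k(T,U)$, then $[\mathcal L,D]\in\mathcal C_{k+1}(T,U)$.*
2. *If $D\in\mathcal C_k(T,U)$ vanishes on a nonempty open subset of $U$, then $D=0$.*
3. *If $[\mathcal L,D]=0$, then $w_t=\Phi_t(D)$ solves $\partial_tw=\mathcal L_xw$. For every $K$, it is $O(t^K)$ locally uniformly as $t\downarrow0$. If it vanishes at one positive time, it vanishes at all times.*

*Proof.* 1) We have

$$(\mathcal LD)_xp_T=\mathcal L_xD_y^*p_T=D_y^*\mathcal L_y^*p_T=(\mathcal LD)_y^*p_T,$$

and likewise for $D\mathcal L$.

2) For $x$ in the subset and all $y\in U$, we have $D_y^*p_T(x,y)=0$. Hence $D^*=0$ by (3).

3) Equation (2) and the commutation give $\partial_tw=\mathcal L_xw=\mathcal L_y^*w$. As $t\downarrow0$, $w_t$ tends to $(D_x-D_y^*)\delta(x-y)=0$ as a distribution. Its extension by zero to $t\le0$ thus solves the parabolic equation $2\partial_tw=(\mathcal L_x+\mathcal L_y^*)w$. By hypoellipticity the extension is smooth, which gives the bound $O(t^K)$. If $w_T=0$, then $\partial_t^jw=\mathcal L_x^jw$ vanishes at $T$ for all $j$, and $w$ is analytic in $t$. $\blacksquare$

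After a translation and a dilation, we may assume $\overline{B_5}\subset\mathcal X$. By parts 1 and 2, it suffices to prove Theorem III.1 with $B_5$ in place of $\mathcal X$. We write $\mathcal C_k(T)=\mathcal C_k(T,B_5)$.

Let $\mathcal S$ be the space of symmetries of $\mathcal L$ on $B_4$ that are smooth up to the boundary. The following inequality of Korn type is proved in Appendix B.

**Proposition III.3.** *The space $\mathcal S$ is finite-dimensional. For every $D$ of order at most two on $\overline{B_4}$ with $D1=0$, there is $S\in\mathcal S$ such that*

$$\|D-S\|_{C^2(\overline{B_4})}\le C\,\|[\mathcal L,D]\|_{C^3(\overline{B_4})},$$

*where $C$ does not depend on $D$.*

### B. Short-Time Analysis

For $S\in\mathcal S$, the function $\Phi_t(S)$ measures how the dynamics outside $B_4$ break the local symmetry $S$. We show that a short exceptional lag forces one of these functions to be concentrated near the diagonal. Put

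$$Z=\overline{B_3}\times\overline{B_1},\qquad Z'=\{2\le|x|\le3\}\times\overline{B_1}.$$

**Proposition III.4.** *There are $c,T_1>0$ with the following property. If $T<T_1$ and some $D\in\mathcal C_2(T)$ does not commute with $\mathcal L$, then some $S\in\mathcal S$ satisfies*

$$\|\Phi_T(S)\|_Z>0,\qquad\|\Phi_T(S)\|_{Z'}\le e^{-c/T}\|\Phi_T(S)\|_Z.\tag{5}$$

*Proof.* Put $\eta=\sqrt T$ and $E=[\mathcal L,D]=\sum e_\gamma\partial^\gamma$. Then $E\in\mathcal C_3(T)$ and $E\ne0$. For $x_0\in\overline{B_4}$, define

$$E^{x_0}=\sum_\gamma\eta^{-|\gamma|}e_\gamma(x_0+\eta\xi)\,\partial_\xi^\gamma,\qquad\nu(x_0)=\|E^{x_0}\|_{C^0(|\xi|\le1)}.$$

By Proposition III.2, $\nu(0)>0$. We normalize $D$ so that $\nu(0)=1$.

*Step 1: growth of $E$.* Choose points $\xi_i\in B_1$ at which interpolation by polynomials of degree at most three is uniquely solvable. The quotients $\partial^\gamma G_1^{x_0}/G_1^{x_0}$, $|\gamma|\le3$, form a basis of these polynomials. Hence the square matrix $(\partial_\zeta^\gamma G_1^{x_0}(\xi_i-\zeta))_{i,\gamma}$ is invertible for every $\zeta$.

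By Proposition II.2(c), for small $T$ the same matrix formed from the rescaled kernel $p_T$ is invertible for $|\zeta|\le2$. Its inverse and each derivative of the inverse are bounded uniformly in $T$ and $x_0$. The rescaled identity $\Phi_T(E)=0$, evaluated at $\xi=\xi_i$, is a linear system with this matrix for the coefficients of $(E^{x_0})^*$ at $\zeta$. Its right-hand side involves the coefficients of $E^{x_0}$ only at the points $\xi_i$. Therefore

$$\|E^{x_0}\|_{C^j(|\xi|\le2)}\le C_j\,\nu(x_0)\quad\text{for all }j.$$

In particular, $\nu(x)\le C\nu(x_0)$ when $|x-x_0|\le\eta$. Iterating along a segment from the origin gives

$$\|E^0\|_{C^j(|\xi|\le r)}\le C_je^{Cr}\quad(r\le4/\eta).\tag{6}$$

It follows that $\|E\|_{C^3(\overline{B_4})}\le e^{C/\eta}$.

*Step 2: upper bound on $Z'$.* By Proposition III.3, we can write $D=S+D_1$ on $\overline{B_4}$, with $S\in\mathcal S$ and $\|D_1\|_{C^2}\le e^{C/\eta}$. Then $\Phi_T(S)=-\Phi_T(D_1)$. Since $|x-y|\ge1$ on $Z'$, Proposition II.2(b) gives, for small $T$,

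$$\|\Phi_T(S)\|_{Z'}\le e^{-c/T}.\tag{7}$$

It remains to prove that $\|\Phi_T(D_1)\|_Z\ge T$ when $T$ is small. Suppose that this fails along a sequence $T\to0$, with corresponding operators $D$.

*Step 3: the limit operator.* By (6), along a subsequence $E^0$ converges in $C^\infty_{\rm loc}(\mathbb R^d)$ to an operator $E_\infty$. It is nonzero because $\nu(0)=1$. Write $G_s$ both for $G_s^0$ and for convolution with it, and let $\mathcal L_0=\sum a_{ij}(0)\partial_i\partial_j$. Passing to the limit gives

$$(E_\infty)_\xi\,G_1(\xi-\zeta)=(E_\infty^*)_\zeta\,G_1(\xi-\zeta).$$

Divide by $G_1(\xi-\zeta)$. The left side becomes a polynomial of degree at most three in $\zeta$, and the right side becomes one in $\xi$. The common value is therefore a polynomial in $(\xi,\zeta)$. Expanding it in the basis $(\partial^\gamma G_1/G_1)(\xi-\zeta)$ shows that $E_\infty$ has polynomial coefficients.

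Each commutator with $\mathcal L_0$ lowers the degree of the coefficients. Thus $E(s)=\exp(s\operatorname{ad}\mathcal L_0)E_\infty$ is a polynomial in $s$, and $G_sE_\infty=E(s)G_s$ on Schwartz functions. Since $E_\infty$ commutes with $G_1$, we have $E(1)=E(0)$. The polynomial $E(s)$ is then periodic, hence constant. So $E_\infty$ commutes with every $G_s$.

Choose $\varphi,\psi\in C_c^\infty(\mathbb R^d)$ with $\langle\psi,E_\infty G_1\varphi\rangle\ne0$, where the bracket is the Lebesgue pairing.

*Step 4: lower bound on $Z$.* Let $\varphi_\eta=\varphi(\cdot/\eta)$ and $\psi_\eta=\psi(\cdot/\eta)$. Let $\chi\in C_c^\infty(B_4)$ equal one on $B_3$, and let $\mathcal K_t^*$ have the transposed kernel. Differentiating $\langle\mathcal K_{T-t}^*\psi_\eta,\chi D_1\mathcal K_t\varphi_\eta\rangle$ in $t$ gives

$$\iint\psi_\eta(x)\,\Phi_T(D_1)\,\varphi_\eta(y)\,dx\,dy=-\int_0^T\big\langle\mathcal K_{T-t}^*\psi_\eta,\ (\chi E+[\mathcal L,\chi]D_1)\mathcal K_t\varphi_\eta\big\rangle\,dt.\tag{8}$$

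Consider the functions $(\mathcal K_{Ts}\varphi_\eta)(\eta\xi)$ and $(\mathcal K^*_{Ts}\psi_\eta)(\eta\xi)$, for $0\le s\le1$ and $|\xi|\le4/\eta$. They and their $\xi$-derivatives up to order three are bounded by $Ce^{-c|\xi|^2}$. Away from the supports of $\varphi$ and $\psi$, this follows from Proposition II.2(b). Near the supports, it follows from that bound and interior Schauder estimates with smooth initial data. By Proposition II.2(c), the two functions converge locally, with their derivatives, to $G_s\varphi$ and $G_s\psi$.

The operator $[\mathcal L,\chi]D_1$ vanishes on $B_3$, so its contribution to (8) is $O(e^{C/\eta-c/T})$. In the remaining term, (6) allows dominated convergence. Thus (8), divided by $\eta^{d+2}$, tends to

$$-\int_0^1\langle G_{1-s}\psi,E_\infty G_s\varphi\rangle\,ds=-\langle\psi,E_\infty G_1\varphi\rangle\ne0.$$

But $\|\Phi_T(D_1)\|_Z<T$ makes the left side of (8) $O(\eta^{2d+2})$. This contradiction proves the lower bound. Together with (7), it gives (5) with a smaller $c$. $\blacksquare$

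### C. Non-Concentration of Out-of-Domain Effects

A solution of the heat equation that starts from zero can be concentrated in the interior at a given time, because it may have been larger on the boundary earlier. Moreover, the symmetry $S$ in (5) can change with $T$. The next theorem overcomes both difficulties.

**Theorem III.5.** *Let $\mathcal V$ be a finite-dimensional space of smooth real functions $w_t(x,y)$ on $(0,\infty)\times Z$. Suppose that each $w\in\mathcal V$ solves $\partial_tw=\mathcal L_xw$, is $O(t^K)$ uniformly as $t\downarrow0$ for every $K$, and has the holomorphic extension and bounds of Proposition II.2(a). Then, for each $c>0$, there are arbitrarily small $T$ for which no $w\in\mathcal V$ satisfies*

$$\|w_T\|_Z>0,\qquad\|w_T\|_{Z'}\le e^{-c/T}\|w_T\|_Z.\tag{9}$$

*Proof.* Suppose that (9) has a solution for every small $T$. Let $w^1,\dots,w^n$ be a basis of $\mathcal V$. For $z_j=(x_j,y_j)\in Z$, define

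$$\Omega(t_1,\dots,t_n;z_1,\dots,z_n)=\det\big(w^i_{t_j}(z_j)\big)_{i,j},\qquad\Omega_T=\Omega(T,\dots,T;\cdot).$$

By linear independence, $\Omega$ is not identically zero. It solves $\partial_{t_j}\Omega=\mathcal L_{x_j}\Omega$ for each $j$. For $t_j\le1$ and every $K$,

$$|\Omega|\le C_K(t_1\cdots t_n)^K.\tag{10}$$

The parabolic maximum principle, applied in each pair $(t_j,x_j)$ in turn, gives

$$\|\Omega\|_{(0,T]^n\times Z^n}\le\|\Omega\|_{(0,T]^n\times Z'^n}.\tag{11}$$

*Step 1: concentration passes to the determinant.* Let $w$ satisfy (9), and let $|w_T|$ attain its maximum on $Z$ at $z_0$. The determinant of the values of $w_T,w_T^1,\dots,w_T^n$ at $z_0,\dots,z_n$ vanishes. Expanding it gives

$$w_T(z_0)\,\Omega_T(z_1,\dots,z_n)=\sum_{j=1}^n\pm\,w_T(z_j)\,\Omega_T(z_0,\dots,z_{j-1},z_{j+1},\dots,z_n).$$

Taking $z_1,\dots,z_n\in Z'$, we obtain, for all small $T$,

$$\|\Omega_T\|_{Z'^n}\le ne^{-c/T}\|\Omega_T\|_{Z^n}.\tag{12}$$

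*Step 2: equal times control unequal times.* Assume that $\|\Omega_T\|_{Z'^n}=O(e^{-\kappa/T})$ for some $\kappa>0$, and let $0<\kappa'<\kappa$. Each spatial derivative of $\Omega_T$ is bounded by a power of $1/T$. By interpolation, each is therefore $O(e^{-\kappa''/T})$ on $Z'^n$ for every $\kappa''<\kappa$. Since $\partial_{t_j}\Omega=\mathcal L_{x_j}\Omega$, the same holds for every derivative of $\Omega$ in $(t_1,\dots,t_n)$, evaluated at equal times.

Fix $z\in Z'^n$ and put

$$F(\beta_1,\dots,\beta_n)=C^{-1}(\beta_1\cdots\beta_n)^{-N}\,\Omega(1/\beta_1,\dots,1/\beta_n;z).$$

Choose $C,N$, independent of $z$ and $\kappa$, so that $|F|\le1$ when all $\operatorname{Re}\beta_j>1$. With $\mathbf 1=(1,\dots,1)$, we have $\partial^kF(\beta\mathbf 1)=O(e^{-\kappa'\beta})$ as $\beta\to+\infty$, for every multi-index $k$.

We use the following form of the Phragmén–Lindelöf principle. Let $H$ be holomorphic with $|H|\le M$ on $\operatorname{Re}\beta>\beta_0$, and suppose that $H(\beta)=O(e^{-\kappa'\beta})$ on the real axis. Then

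$$|H(\beta)|\le Me^{-\kappa'(\operatorname{Re}\beta-\beta_0)}.\tag{13}$$

Indeed, $e^{\kappa'\beta}H$ has exponential type and is bounded on the edges of the two quadrants. It is therefore bounded in the half-plane, and hence by its bound at the boundary.

Let $r>0$. Cauchy's estimate gives $|\partial^kF(\beta\mathbf 1)|\le k!\,r^{-|k|}$ for $\operatorname{Re}\beta>1+r$. By (13),

$$|\partial^kF(\beta\mathbf 1)|\le k!\,r^{-|k|}e^{-\kappa'(\beta-1-r)},\qquad\beta>1+r.$$

Summing the Taylor series shows that $F(\beta\mathbf 1+v)=O(e^{-\kappa'\beta})$ for $v\in[0,r/2]^n$. Since $r$ is arbitrary, this holds for every $v\in[0,\infty)^n$. Now apply (13) to $\beta\mapsto F(\beta\mathbf 1+v)$, with $M=1$ and $\beta_0=1$. The resulting bound does not depend on $v$, and it reads

$$|\Omega(t;z)|\le C(t_1\cdots t_n)^{-N}\exp\Big(-\kappa'\Big(\frac1{\max_jt_j}-1\Big)\Big),\qquad t\in(0,1)^n,\ z\in Z'^n.\tag{14}$$

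Take the geometric mean of (14) and (10), with weights $1-\varepsilon$ and $\varepsilon$ and with $K\ge N/\varepsilon$. This removes the negative powers of $t_j$. By (11), we conclude that

$$\|\Omega_T\|_{Z^n}=O(e^{-\kappa'/T})\quad\text{for every }\kappa'<\kappa.$$

*Step 3: iteration.* Suppose that $\|\Omega_T\|_{Z^n}=O(e^{-\kappa/T})$, as is true for $\kappa=0$. Then (12) and Step 2 give the same bound with $\kappa+c/2$. Hence it holds for every $\kappa$. Letting $\kappa'\to\infty$ in (14) shows that $\Omega=0$ on $(0,1)^n\times Z'^n$. By (11) and analyticity in time, $\Omega$ vanishes identically. This is a contradiction. $\blacksquare$

Step 2 is a Laplace-transform analogue of the moment argument in Helgason's support theorem [13].

### D. From Short Lags to Generic Lags

*Proof of Theorem III.1.* Let $\mathcal C_\infty$ be the space of symmetries $D$ on $B_5$ with $\Phi_t(D)=0$ for all $t$. It is contained in every $\mathcal C_2(T)$.

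By Propositions III.2 and III.3, Theorem III.5 applies to the space of functions $\Phi_t(S)|_Z$, $S\in\mathcal S$. So there is some $T_*<T_1$ at which no $S$ satisfies (5). By Proposition III.4, every element of $\mathcal C_2(T_*)$ commutes with $\mathcal L$. Part 3 of Proposition III.2 then gives

$$\mathcal C_2(T_*)=\mathcal C_\infty.\tag{15}$$

Next fix any $T_0>0$. By (3) and compactness, there are finitely many $x_i\in B_5$ and an open interval $I\ni T_0$ such that

$$P(T,y)=\big(\partial_y^\gamma p_T(x_i,y)\big)_{i,\,|\gamma|\le2}$$

has full column rank for all $T\in I$ and $y\in\overline{B_5}$. Given a finite array $u=(u_{i\gamma})_{i,|\gamma|\le2}$, let $D(T,u)$ be the operator whose adjoint has the coefficient vector

$$P(T,y)^\dagger\Big(\sum_\gamma u_{i\gamma}\,\partial_x^\gamma p_T(x_i,y)\Big)_i.$$

If $D\in\mathcal C_2(T)$ has coefficients $u_{i\gamma}$ at $x_i$, then $D=D(T,u)$. Hence $\mathcal C_2(T)$ is isomorphic to the space of arrays $u$ satisfying three conditions:

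- $D(T,u)$ has coefficients $u_{i\gamma}$ at $x_i$;
- $D(T,u)1=0$;
- $\Phi_T(D(T,u))=0$.

Evaluated pointwise, these are linear equations in $u$ whose coefficients are analytic in $T\in I$. A minor of the largest size that is not identically zero has only isolated zeros. Thus $\dim\mathcal C_2(T)$ is finite, and it equals its minimum over $I$ except on a set with no accumulation point in $I$.

Overlapping intervals have the same minimum. Since $(0,\infty)$ is connected, this is the global minimum, which equals $\dim\mathcal C_\infty$ by (15). Therefore $\mathcal C_2(T)=\mathcal C_\infty$ outside a discrete set. $\blacksquare$

**Remark III.6.** If $\mathcal S$ consists only of multiples of $\mathcal L$, then $\Phi_t(S)=0$ for all $S\in\mathcal S$. Proposition III.4 then shows that $\mathcal R$ contains no lag below $T_1$. In general, we do not exclude that $\mathcal R$ accumulates at zero. $\square$

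### E. Identification and Spectral Analysis

*Proof of Theorem II.4.* By Theorem III.1, $[\mathcal L,\widetilde{\mathcal L}]=0$ on $\mathcal X$. We first show in each case that $\widetilde{\mathcal L}=\mathcal L$ on $\mathcal X$.

*Case (N).* The difference $\widetilde{\mathcal L}-\mathcal L$ is a first-order symmetry, so it is zero.

*Case (S).* We have $\widetilde{\mathcal L}=c\mathcal L$ on $\mathcal X$ for some $c>0$. By (2) and (4), $\partial_t^j\widetilde p=c^j\partial_t^jp$ at time $T$ for all $j$. Analyticity gives

$$\widetilde p_{T+s}=p_{T+cs}\quad\text{on }\mathcal X\times\mathcal X,\qquad s>-\min(T,T/c).\tag{16}$$

On the diagonal, each density is continuous at positive times and tends to infinity at time zero, by Proposition II.2(c). Letting $s$ decrease to its lower limit forces $c=1$.

*Case (R).* Detailed balance gives $\rho(x)/\rho(y)=p_T(y,x)/p_T(x,y)$. We may therefore normalize so that $\widetilde\rho=\rho$ on $\mathcal X$. For $\varphi\in C_c^\infty(\mathcal X)$, write $[\varphi]=\mathcal K_{T/2}\varphi$. By (4), the map $[\varphi]\mapsto\widetilde{\mathcal K}_{T/2}\varphi$ is isometric. Its domain and range are dense by Proposition II.2(d). It thus extends to a unitary operator $\mathcal U:L^2(\rho)\to L^2(\widetilde\rho)$.

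The operators $A=-\mathcal L$ and $A'=-\mathcal U^{-1}\widetilde{\mathcal L}\,\mathcal U$ are nonnegative and self-adjoint on $L^2(\rho)$. They satisfy

$$A[\varphi]=[-\mathcal L\varphi],\qquad A'[\varphi]=[-\widetilde{\mathcal L}\varphi].$$

Since $\mathcal L$ and $\widetilde{\mathcal L}$ commute on $\mathcal X$,

$$\langle A^j[\varphi],A'^k[\psi]\rangle_\rho=\langle A'^k[\varphi],A^j[\psi]\rangle_\rho\quad\text{for all }j,k.$$

The norms of $A^j[\varphi]$ and $A'^j[\varphi]$ are at most $j!\,(2/T)^j\|\varphi\|_\rho$. As in Nelson's method of analytic vectors [14], we can sum the exponential series. This shows that $e^{isA}$ and $e^{is'A'}$ commute for $|s|,|s'|<T/2$, and hence for all $s,s'$. So $A$ and $A'$ have a joint spectral resolution. Let $\mu_\varphi$ be the spectral measure of $[\varphi]$ on $[0,\infty)^2$.

The inner product of two test functions on $\mathcal X$ can be computed in either system:

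$$\langle e^{TA/2}[\varphi],e^{TA/2}[\psi]\rangle_\rho=\langle\varphi,\psi\rangle_\rho=\langle e^{TA'/2}[\varphi],e^{TA'/2}[\psi]\rangle_\rho.$$

Take $\psi=(\widetilde{\mathcal L}-\mathcal L)\varphi$, so that $[\psi]=(A-A')[\varphi]$. Both outer expressions are absolutely convergent spectral integrals, by the Cauchy–Schwarz inequality. Subtracting them gives

$$\int(\lambda-\lambda')\big(e^{T\lambda}-e^{T\lambda'}\big)\,d\mu_\varphi(\lambda,\lambda')=0.$$

The integrand is positive off the diagonal, so $\mu_\varphi$ is carried by the diagonal. Since the vectors $[\varphi]$ are dense, $A=A'$. This proves assertion 2. It also gives $[\psi]=0$, hence $\psi=0$, so $\widetilde{\mathcal L}=\mathcal L$ on $\mathcal X$.

*Assertions 1 and 3.* In all three cases, the argument for (16) now applies with $c=1$. This completes assertion 1.

By the Laplace transform, the map $\varphi\mapsto((\lambda-\mathcal L)^{-1}\varphi)|_{\mathcal X}$ on $C_c^\infty(\mathcal X)$ is the same for both systems when $\lambda$ is large. If the resolvents are compact, it continues meromorphically to $\mathbb C$. Its residue at a point $\alpha$ is $\varphi\mapsto(\Pi_\alpha\varphi)|_{\mathcal X}$, where $\Pi_\alpha$ is the Riesz projection.

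Generalized eigenfunctions of $\mathcal L$ lie in the range of $\mathcal K_T$, and similarly for the adjoint. By Proposition II.2(d), no nonzero such function vanishes on $\mathcal X$. Therefore $\Pi_\alpha$ maps $C_c^\infty(\mathcal X)$ onto its range, and restriction to $\mathcal X$ is injective on that range. The rank of the residue is thus the algebraic multiplicity of $\alpha$, and its range is the restricted generalized eigenspace. $\blacksquare$

## IV. DATA-DRIVEN ALGORITHM

Let $\mathcal L$ be admissible and $T\notin\mathcal R$. Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal X$. Run one independent path from each point, and let $y_i$ be its state at time $T$.

Choose a dictionary $z_1,z_2,\dots$ with dense span in $C_c^\infty(\mathcal X)$ and $|z_j|\le1$. Every summand below is zero when the path is killed or $y_i\notin\mathcal X$. Neither exit times nor exterior positions are needed.

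*A. Matrix estimation over a library.* Suppose that $\mathcal L=\sum_{l=1}^q\theta_lD_l$ on $\mathcal X$. Here the $D_l$ are known, linearly independent operators of order at most two with $D_l1=0$. Localizing the moment conditions of [5], form the $N^2\times q$ matrix

$$\widehat{\mathbf Y}_{(j,k),l}=\frac1m\sum_{i=1}^m\Big[(D_l^*z_j)(x_i)\,z_k(y_i)-z_j(x_i)\,(D_lz_k)(y_i)\Big],\qquad j,k\le N.$$

**Proposition IV.1.** *Suppose that $\theta_1\ne0$ is known, and that the only symmetries in the span of the library are multiples of $\mathcal L$. Let $\widehat\theta$ minimize $|\widehat{\mathbf Y}\vartheta|$ subject to $\vartheta_1=\theta_1$. For every sufficiently large fixed $N$, $\sqrt m\,(\widehat\theta-\theta)$ converges in law to a centered Gaussian vector.*

*Proof.* The mean $\mathbf Y$ of $\widehat{\mathbf Y}$ has entries

$$|\mathcal X|^{-1}\iint z_j(x)z_k(y)\,\Phi_T(D_l)\,dx\,dy.$$

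Its kernel decreases with $N$, and eventually equals $\{\vartheta:\sum\vartheta_lD_l\in\mathcal C_2(T,\mathcal X)\}$. By Theorem III.1, this space is $\mathbb R\theta$. Columns $2,\dots,q$ of $\mathbf Y$ are then independent. So near $\mathbf Y$ the minimizer is a smooth function of the matrix, with value $\theta$ at $\mathbf Y$. The central limit theorem and the delta method finish the proof. $\blacksquare$

*B. Nonparametric estimation.* Let $\mathscr A$ be a family of nonexplosive admissible systems on $\mathbb R^d$ that contains $\mathcal L$ and is compact for $C^\infty_{\rm loc}$ convergence of the coefficients. Let $\widehat{\mathcal L}_m$ be a measurable minimizer, over $\widetilde{\mathcal L}\in\mathscr A$, of

$$\sum_{j,k\ge1}2^{-j-k}\Big|\frac1m\sum_{i=1}^mz_j(x_i)z_k(y_i)-\frac1{|\mathcal X|}\int z_j\,\widetilde{\mathcal K}_Tz_k\,dx\Big|.$$

**Proposition IV.2.** *Suppose that for each $\widetilde{\mathcal L}\in\mathscr A$ one of (R), (S), (N) holds. Then, almost surely, the coefficients of $\widehat{\mathcal L}_m$ converge to those of $\mathcal L$ in $C^\infty_{\rm loc}(\mathcal X)$.*

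*Proof.* Solutions of well-posed martingale problems converge weakly under locally uniform convergence of the coefficients [15, Theorem 11.1.4]. The integrals above are therefore continuous on $\mathscr A$. By the law of large numbers, the objective at $\mathcal L$ tends to zero almost surely, and so does its minimum. Every limit point of $\widehat{\mathcal L}_m$ thus satisfies (4). By Theorem II.4, it agrees with $\mathcal L$ on $\mathcal X$. $\blacksquare$

## V. EXAMPLES

We apply the results to the two systems studied in [1], and then show the role of the hypotheses.

### A. Ornstein–Uhlenbeck Process

Let $dX=\mu X\,dt+\sigma\,dW$ on $\mathbb R$, with $\mu<0<\sigma$, and let $\mathcal X$ be any bounded open interval. Here $\mathcal R$ is empty.

Indeed, $p_T$ is a Gaussian function of $y-e^{\mu T}x$. The argument in Step 3 of Proposition III.4 shows that every $D\in\mathcal C_2(T,\mathcal X)$ has polynomial coefficients. The identity $\Phi_T(D)=0$ then extends to $\mathbb R^2$, so $D$ commutes with $\mathcal K_T$ on polynomials. The eigenvalues $e^{n\mu T}$ of $\mathcal K_T$ are simple. Hence $D$ is diagonal in the Hermite basis and commutes with $\mathcal L$.

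Consequently, any reversible system whose density agrees with this one on $\mathcal X\times\mathcal X$, at any single lag, has spectrum exactly $\{n\mu:n\ge0\}$. The continuously stopped process cannot give this conclusion, since its law is unchanged when the drift is modified outside $\mathcal X$.

### B. Noisy Lotka–Volterra System

Consider

$$\begin{aligned}dX_1&=(a_1-b_1X_2-c_1X_1)X_1\,dt+\sigma_1X_1\,dW_1,\\ dX_2&=(-a_2+b_2X_1-c_2X_2)X_2\,dt+\sigma_2X_2\,dW_2,\end{aligned}$$

with positive parameters, killed on leaving a relatively compact domain of the open quadrant. In the coordinates $u_i=\sigma_i^{-1}\log x_i$, the generator is $\frac12\Delta+F\cdot\nabla$, where

$$\operatorname{div}F=-c_1x_1-c_2x_2,\qquad\operatorname{curl}F=\frac{\sigma_1}{\sigma_2}b_2x_1+\frac{\sigma_2}{\sigma_1}b_1x_2.$$

A first-order symmetry is an infinitesimal rigid motion that preserves $F$, so it annihilates both functions. Their differentials are independent when $b_1c_1\sigma_2^2\ne b_2c_2\sigma_1^2$, which holds for the parameters in [1]. In that case there is no nonzero first-order symmetry. For $T\notin\mathcal R$, the drift in $\mathcal X$ is then identified among all admissible systems with the same noise in $\mathcal X$. The eigenvalues are identified among those with compact resolvent.

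### C. Rotating Brownian Motion

Let $\mathcal M$ be the unit ball in $\mathbb R^3$, and let $J_i$ generate rotation about the $i$-th axis. Take $\mathcal L=\Delta+\omega J_3$.

For every $T$, the generator $\mathcal L+(2\pi/T)J_3$ has the same Koopman operator at time $T$. A hypothesis such as (R), (S) or (N) is therefore necessary. The case $\omega=0$ shows that (R) must be imposed on both systems.

If $\omega>0$ and $\omega T\in2\pi\mathbb N$, then $\Delta+\omega J_1$ also has the same Koopman operator at time $T$, but it does not commute with $\mathcal L$. So the set $\mathcal R$ of Theorem III.1 can be infinite.

## VI. CONCLUSION

For admissible elliptic SDEs and all sampling intervals outside a discrete set, transitions that start and end in a region of interest determine the generator there up to a symmetry. Among reversible systems no ambiguity remains, and the same data determine the Koopman spectrum of the whole system. Symmetry-free nonreversible systems are also identified in the region. The excursions that sampling fails to detect are what carry the information about the exterior.

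Three questions remain open. We do not know whether the exceptional lags can be removed under (R), (S) or (N). We have proved no rate for recovering the spectrum. Finally, unbounded nonreversible drifts lie outside Definition II.1 and need not satisfy the half-plane bound used in Theorem III.5.

## APPENDIX: AUXILIARY ESTIMATES

### A. Proof of Proposition II.2

(a) Let $u$ be a unit vector in the domain of $\mathcal L$, and put $q=\int a\nabla u\cdot\nabla\bar u\,\rho\,dx$. By Definition II.1, $|\langle\mathcal Lu,u\rangle_\rho+q|\le C_0\sqrt q$. For $\operatorname{Re}t>0$, it follows that

$$\operatorname{Re}\big(t\langle\mathcal Lu,u\rangle_\rho\big)\le-q\operatorname{Re}t+C_0|t|\sqrt q\le\frac{C_0^2|t|^2}{4\operatorname{Re}t}.$$

By the theory of sectorial forms [16, Chs. VI and IX], $\mathcal K_t$ is holomorphic in $\operatorname{Re}t>0$, and

$$\|\mathcal K_{1/\beta}\|\le\exp\big(C_0^2/(4\operatorname{Re}\beta)\big).$$

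Since $\partial_t=-\beta^2\partial_\beta$, Cauchy's estimate bounds each time derivative of $\mathcal K_t$ by a power of $|\beta|$ on $\operatorname{Re}\beta\ge1$. For large $\lambda$, write

$$\mathcal K_t=(\lambda-\mathcal L)^{-k}\,\big[(\lambda-\partial_t)^{2k}\mathcal K_t\big]\,(\lambda-\mathcal L)^{-k}.$$

By interior elliptic regularity, the outer factors and their adjoints map $L^2(\rho)$ continuously into $H^{2k}_{\rm loc}$. Sobolev embedding gives (a).

(b), (c) Choose a uniformly elliptic operator on $\mathbb R^d$ that agrees with $\mathcal L$ on a slightly larger ball, and whose coefficients are bounded together with all their derivatives. Its fundamental solution $p^0$ satisfies (b), and differs from the frozen Gaussian by $O(t^{(1-d)/2})$ [17, Chs. 1 and 9]. These two facts give (c) for $p^0$.

On the larger ball, the difference $r=p-p^0$ solves $2\partial_tr=(\mathcal L_x+\mathcal L_y^*)r$ with zero initial data. Its extension by zero to $t\le0$ is smooth, by hypoellipticity. On a small ball $|z-z_0|<\delta$ in the variable $z=(x,y)$, compare $r$ with

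$$C\exp\big(C\lambda^2t+\lambda(|z-z_0|^2-\delta^2)\big),\qquad\lambda\ge1.$$

Optimizing in $\lambda$ gives $r=O(e^{-c/t})$ on compact subsets. Interpolation gives bounds of the same form for its derivatives. So (b) and (c) hold for $p$.

(d) Suppose that $v(t)=\mathcal K_tu$ vanishes on an open set $U$ at time $T$. Then so does $\partial_t^jv=\mathcal L^jv$ for every $j$. By analyticity, $v=0$ on $(0,\infty)\times U$. A solution of a second-order parabolic equation with smooth real coefficients that vanishes on such a cylinder vanishes on the whole connected spatial domain [18]. Hence $v=0$ on $(0,\infty)\times\mathcal M$. Letting $t\downarrow0$ in the sense of distributions gives $u=0$. The proof for the adjoint is the same. $\blacksquare$

### B. Proof of Proposition III.3

We first recall why the Killing equations are of finite type. Let $q(x,\xi)$ be a polynomial, homogeneous of degree $k$ in $\xi$ and of degree $j>k$ in $x$. If $\xi\cdot\nabla_xq=0$, then $q(x,x-y)=q(y,x-y)$. This polynomial has degree at most $k$ in $y$ and at most $k$ in $x$, but it is homogeneous of degree $j+k>2k$. Hence $q=0$. After a linear change of $\xi$, the map $q\mapsto(a_0\xi)\cdot\nabla_xq$ is therefore injective on these polynomials for every invertible matrix $a_0$.

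Write $D=\sum m_{ij}\partial_i\partial_j+v\cdot\nabla$ with $m$ symmetric, and let $E=[\mathcal L,D]$. The third-order part of $E$ has symbol

$$2(a\xi)\cdot\nabla_x(\xi^\top m\xi)+\text{terms linear in }m.$$

Its second-order part has symbol

$$2(a\xi)\cdot\nabla_x(v\cdot\xi)+\text{terms linear in }v,\ m,\ \nabla m,\ \nabla^2m.$$

Differentiate these relations and use the injectivity with $a_0=a(x)$. This gives linear identities with smooth coefficients of two kinds:

- for $j\ge3$, $\nabla^jm$ is expressed through derivatives of $m$ and of the coefficients of $E$ of order less than $j$;
- for $j\ge2$, $\nabla^jv$ is expressed through derivatives of $v$ and of the coefficients of $E$ of order less than $j$, and derivatives of $m$ of order at most $j+1$.

In particular, on $\overline{B_4}$,

$$\|D\|_{C^3}\le C\big(\|[\mathcal L,D]\|_{C^3}+\|D\|_{C^2}\big).\tag{17}$$

The same identities show that a $C^3$ solution of $[\mathcal L,D]=0$ is smooth up to the boundary. By (17) and the Arzelà–Ascoli theorem, $\mathcal S$ is finite-dimensional.

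Suppose that the asserted inequality fails. Then there are operators $D_n$ at $C^2$ distance one from $\mathcal S$, with $\|D_n\|_{C^2}\le2$ and $\|[\mathcal L,D_n]\|_{C^3}\to0$. By (17), a subsequence converges in $C^2$. Applying (17) to differences shows that it converges in $C^3$. The limit belongs to $\mathcal S$ and is at distance one from $\mathcal S$, which is impossible. $\blacksquare$
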